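# Competition over Testing Requirements Replicates Optimal Test-Optional Admissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A school that requires a standardized test loses applicants, and a school that drops it loses information. Garg, Li and Monachou analyze this trade-off for one and two schools, and leave open the case of many schools with heterogeneous student preferences. We study that case for arbitrary distributions of skill, features and access. Each school can only require the test or ignore it. Yet when schools have close substitutes, every equilibrium sorts students by the score they would receive under voluntary disclosure, up to an explicit vanishing error. The market as a whole then attains the academic merit of the best test-optional policy. In the Gaussian model we obtain in closed form the share of seats that require the test at each level of selectivity, and show that competition strictly outperforms both a ban and a mandate. We also determine the exact worst cases outside these conditions. With arbitrary preferences and small schools, the price of anarchy is $2$. With $K$ tests that students may hold in any combination, it is $\binom{K}{\lfloor K/2\rfloor}$ under a common ranking of schools, and one more under arbitrary rankings.

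## 1 Introduction

Selective colleges in the United States have not converged on one testing policy. The University of California stopped considering the SAT, while MIT returned to requiring it. An applicant therefore faces a mix of policies, and her outcome depends on the whole mix.

**Background.** Garg, Li and Monachou (2020), henceforth GLM, formalize the choice of a single school. A test improves its estimate of skill but excludes students who cannot take it. Either effect can dominate. GLM then consider two commonly ranked schools and find that each school's best policy depends on the other's, and that the preferred school can enroll the weaker class. Their Appendix C identifies many schools with arbitrary student preferences as an open direction that needs different tools.

**Research questions.** *Who is admitted where when many schools choose their own requirements? Which schools require the test? How much merit does the market lose?* Two effects pull in opposite directions.

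- **Specialization.** Students excluded by one school's requirement remain available to other schools.
- **Adverse selection.** A test-free school cannot tell these students from those whom test-based schools have examined and rejected.

**Contributions.** We show that these effects balance at a familiar point. Consider a single test-optional evaluator who understands that low scores are withheld. The evaluator's estimate of a student's skill is the *disclosure score* of Dye (1985). No school in our market is test-optional. Nevertheless, in every equilibrium, students attend schools whose average skill is close to their own disclosure score, and total merit is close to that of the best test-optional policy (Theorem 1).

The error is explicit and depends on preferences through a single index $h$, which is small when schools have close substitutes. The result allows any correlation between access and skill, and any number of nested tests.

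This yields predictions. In the limit $h\to0$, the students at test-based schools are exactly those who would have volunteered their scores (Theorem 2). In GLM's Gaussian model, both policies survive at every level of selectivity. Within each group, the share of students at test-based schools rises to one with selectivity (Corollary 1).

Finally, we find the exact cost of giving up close substitutes or nested tests (Theorem 3). The table shows the worst ratio of optimal test-optional merit to equilibrium merit as schools become small.

| | Common ranking | Arbitrary rankings |
|---|---|---|
| One test | $1$ (also whenever $h\to0$) | $2$ |
| $K$ tests in any combination | $\binom{K}{\lfloor K/2\rfloor}$ | $\binom{K}{\lfloor K/2\rfloor}+1$ |

**Organization.** Section 2 gives the model and Section 3 the intuition. Section 4 contains the main results, Section 5 the extensions, and Section 6 concludes. All proofs are in Appendix A.

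### 1.1 Related Work

**Testing policies and competition.** The closest works are GLM and Dessein, Frankel and Kartik (2023, Section 5.2). The latter identify the adverse selection that a test-optional college suffers from a test-mandatory rival. Hancart (2025) studies two firms that design their tests, and Bentley, Sen and Ziani (2026) study two universities that share a score. Borghesan (2022) estimates the equilibrium effects of a ban. Chade, Lewis and Smith (2014) and Che and Koh (2016) model decentralized admissions with a fixed information structure. Adverse selection among competing screeners also appears in Broecker (1990) and Kurlat (2016). To our knowledge, no earlier work characterizes equilibrium requirements with many schools or derives the disclosure outcome from them.

**Evidence and disclosure.** The disclosure score is not new. For one test it is due to Dye (1985) and Jung and Kwon (1988); see also Acharya, DeMarzo and Kremer (2011). Liu and Garg (2021) study it in admissions. Rappoport (2017) and Jiang (2019) characterize it for general evidence. Its optimality for a single decision-maker is the theme of Glazer and Rubinstein (2006), Hart, Kremer and Perry (2017), and Ben-Porath, Dekel and Lipman (2019). Our Lemma 1 and Proposition 2 are versions of these known results, with a construction in the style of Bank and El Karoui (2004). What is new is that competing schools implement this score although none of them offers a choice of what to disclose.

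**Price of anarchy.** The additive one in Theorem 3 comes from an argument of the kind used by Vetta (2002). The matching example uses crowding on the same candidates, as in Kleinberg and Oren (2011).

## 2 Model

There is a unit mass of students. Each has a latent *skill* $q$ with $\mathbb E|q|<\infty$, and *base features* $x$ that every school sees, such as group and grades. There are $K$ nested tests. A student with *access level* $\ell\in\{0,\dots,K\}$ holds the scores $\theta_1,\dots,\theta_\ell$. For $k\le\ell$, her *level-$k$ file* is $f_k=(x,\theta_1,\dots,\theta_k)$. Features take values in standard Borel spaces, and the joint law of $(q,x,\ell,\theta)$ is arbitrary. The leading case is $K=1$.

There are $n$ schools with capacities $C_j>0$ and total capacity $C<1$. Each student has a strict ranking $\succ$ of the schools and prefers any school to none. We assume that, **conditional on $x$, the ranking is independent of $(q,\ell,\theta)$.** Rankings may depend on $x$ in any way.

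**Admissions policy.** A policy consists of a requirement $k\in\{0,\dots,K\}$ and an admission probability $a=\mathbf 1\{\ell\ge k\}\alpha(f_k)$, where $\alpha$ is measurable with values in $[0,1]$. For $K=1$, the policy is *test-free* if $k=0$ and *test-based* if $k=1$. Students apply wherever they are eligible and take their best offer. We write $J$ for the school a student attends.

**Equilibria.** Schools choose simultaneously and randomize independently. School $j$ uses requirement $k$ with probability $\rho_{jk}$, together with a rule $a_{jk}$. For a given student, let
$$p_j=\sum_k\rho_{jk}a_{jk},\qquad e_j=\prod_{i\succ j}(1-p_i).$$
Thus $p_j$ is her probability of an offer from $j$, and $e_j$ is the probability that she would accept one.

A policy is *feasible* for $j$ if $\mathbb E[ae_j]=C_j$. Its *academic merit* is the mean skill of the enrolled class, $\mathbb E[qae_j]/C_j$. A profile is an *equilibrium* if every policy used with positive probability is feasible and has the highest merit among feasible policies. We denote this merit by $m_j$. *Total merit* is $\sum_jC_jm_j$.

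**Close substitutes.** Call a set $B$ of schools *differentiated* if each of its members is the favorite within $B$ of a positive mass of students. Define
$$h=\max\Big\{\sum_{j\in B}C_j:\ B\text{ is differentiated}\Big\}.$$
Let $\varepsilon=\max_jC_j$, so that $\varepsilon\le h\le C$. Some examples:

- Under a common ranking, $h=\varepsilon$.
- With $R$ distinct rankings, however much they conflict, $h\le R\varepsilon$.
- If schools fall into $R$ categories and students agree on the order within each, then again $h\le R\varepsilon$.
- If utility is common quality plus an arbitrary taste term in $[0,t]$, then $h$ is at most the largest capacity in a quality interval of length $t$.

**The Gaussian model.** GLM's model is the following case with $K=1$. Group $g$ has mass $\pi_g$ and skill $\mathcal N(\mu,\sigma^2)$. Each feature is skill plus independent, nondegenerate Gaussian noise whose law depends on the group. The vector $x$ contains the group and at least one feature. A student of group $g$ has the test independently with probability $\gamma_g$.

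**Proposition 1 (Existence).** *An equilibrium exists in each of the following cases.*

*(i) The ranking is common. Then no school needs to randomize its requirement.*

*(ii) Rankings are arbitrary, $x$ is atomless, $C<\mathbb P(\ell=K)$, and either the tests take finitely many values or the model is Gaussian.*

Appending an independent lottery number to $x$ always makes it atomless.

## 3 Intuition: The role of the leftover pool

### 3.1 One test and a common ranking

Let $y=\mathbb E[q\mid f_1,\ell=1]$ be the skill estimate of a tested student. Move down the ranking, and suppose that the prevailing admission standard has fallen to $\lambda$. Test-based schools have taken the students with $y>\lambda$. Among students with base features $x$, those who remain either have no test or have $y\le\lambda$.

A test-free school cannot separate these two kinds of students. It wants the pool once its mean skill reaches the standard. This happens at the value $\lambda=d(x)$ that solves
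$$d=\mathbb E[q\mid x,\ \ell=0\text{ or }y\le d].$$
This is Dye's equation for the value assigned to an applicant who submits nothing. In his model, students sort themselves by withholding low scores. Here the better schools do the same sorting by removing high scores.

This is only a heuristic. With finite capacities, lotteries and conflicting rankings, there is no prevailing standard, and each school faces a different leftover pool. The proof instead uses a score whose guarantee survives any behavior of the rivals.

### 3.2 The disclosure score

**Lemma 1 (Disclosure score).** *There are measurable functions $d_k=d_k(f_k)\in[-\infty,\infty)$ such that, for each $k$, the variable $z_k=\max_{k\le i\le\ell}d_i$ is integrable on $\{\ell\ge k\}$ and*
$$\mathbb E[z_k\mid f_k,\ell\ge k]=\mathbb E[q\mid f_k,\ell\ge k].\tag{1}$$

The *disclosure score* is $z=z_0$, the value of the best file that a student could present. It does not depend on the schools or on preferences. For $K=1$ we have $d_1=y$ and $d_0=d$, so $z=d$ without the test and $z=\max\{d,y\}$ with it. Define
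$$Z(r)=\inf\{\lambda:\mathbb P(z>\lambda)\le r\},\qquad T(r)=\int_0^rZ(t)\,dt.$$

A *test-optional rule* assigns an admission probability to every file of every level. Each student then submits the file that serves her best. Test-free and test-based policies are special cases.

**Proposition 2 (Benchmark).** *We have $\mathbb E[q\mid z]=z$. For $r\in(0,1)$, the largest total merit of a test-optional rule admitting mass $r$ is $T(r)$. No set of schools can make offers to a mass $r$ of students whose total skill exceeds $T(r)$, even if a planner chooses their policies and may use test-optional rules.*

## 4 Analysis of the baseline model

### 4.1 Outcomes in a finite market

Order all seats by the merit of their school, and let $M(r)$ be the merit at position $r\in[0,C)$:
$$M(r)=\inf\Big\{\lambda:\sum_{j:\,m_j>\lambda}C_j\le r\Big\}.$$
For an enrolled student, let $\underline m=\min\{m_j:j\succeq J\}$. For a student with no offer, let $\underline m=\min_jm_j$. If $z>\underline m$, her score exceeds the average skill at some school that she likes at least as much as her outcome.

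**Theorem 1 (Competition replicates test-optional admissions).** *Let $\delta=(K+1)h$, suppose that $C+\delta<1$, and put $\Delta=T(\delta)-\delta Z(C+\delta)$. Every equilibrium has the following properties.*

*(i) Academic merit: $M(r)\ge Z(r+\delta)$ for all $r<C$, and*
$$T(C)-\Delta\le\sum_jC_jm_j\le T(C).$$

*(ii) Stability and sorting:*
$$\mathbb E[(z-\underline m)^+]\le\Delta,\qquad \mathbb E\big[\,|m_J-z|\,;\ \text{enrolled}\,\big]\le2\Delta.$$

*(iii) All tiers at once: under the common ranking $1\succ\dots\succ n$, for every $I$ and $r=C_1+\dots+C_I$,*
$$T(r)-\Delta\le\sum_{j\le I}C_jm_j\le T(r).$$

*(iv) Size of the error: for a fixed population and fixed $C$, $\Delta\to0$ as $h\to0$. If $q\in[0,1]$, then $\Delta\le\delta$. If $q\sim\mathcal N(\mu,\sigma^2)$ and $C+\delta\le1/2$, then*
$$\Delta\le\sigma\delta\Big(1+\sqrt{2\ln(1/\delta)}\Big).$$

The last two bounds do not depend on how informative the features are or on who has access. Each school still faces GLM's trade-off. However, by Proposition 2, no regulation of requirements or admission rules can raise total merit by more than $\Delta$. This includes making every school test-optional.

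The proof rests on one observation. The students with $z>\lambda$ split into $K+1$ pools, each of which can be targeted with a single requirement. Whatever the rivals do, the members of a pool who would accept an offer have mean skill above $\lambda$. So a school with merit $\lambda$ cannot have a full class of such students available in any pool. The index $h$ then converts these school-level bounds into a bound for the market.

Since $q$ is arbitrary, it can include a bonus for membership in an under-represented group. The theorem therefore also covers schools that place a common weight on diversity.

### 4.2 Which schools require the test

Suppose that $z$ is atomless, and put $z^*=Z(C)$. Let students choose among the remaining seats in decreasing order of $z$. This gives the stable matching for the common priority $z$ (Azevedo and Leshno, 2016). Let $\tau_j$ be the mass of students who have chosen when school $j$ fills.

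**Theorem 2 (The limit outcome).** *Fix $C$ and the law of $(q,x,\ell,\theta)$, with $z$ atomless. Take any sequence of markets with $h\to0$, and any equilibrium of each.*

*(i) Admitted class: with probability tending to one, a student enrolls if and only if $z>z^*$.*

*(ii) Selectivity of each school: if rankings are also independent of $x$, then*
$$\sum_jC_j\,\big|\mathbb P(z>m_j)-\tau_j\big|\to0.$$

*(iii) Testing policies: let $K=1$, and let $y$ be atomless given $x$ and $\ell=1$. With probability tending to one, an enrolled student attends a test-based school if and only if $\ell=1$ and $y>d$.*

By part (i), the share of group $g$ in the admitted class tends to $\mathbb P(g\mid z>z^*)$ in every equilibrium. Competition thus reproduces the disparities of optimal test-optional admissions along with its merit.

In the Gaussian model, put $\tilde q=\mathbb E[q\mid x]$. Let $u_g^2$ and $s_g^2$ be the variances of $\tilde q$ and of $y-\tilde q$ in group $g$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

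**Corollary 1 (The Gaussian model).** *Let every $\gamma_g$ lie in $(0,1)$, and let $\kappa_g>0$ be the unique solution of $\kappa=\gamma_g(\phi(\kappa)+\kappa\Phi(\kappa))$. Fix $C$ and let $h\to0$.*

*(i) Penalty for lacking the test: $d=\tilde q-s_g\kappa_g$, and $\kappa_g$ increases with $\gamma_g$.*

*(ii) Mix of policies: the distribution of group-$g$ students over school merit $\lambda>z^*$ converges weakly, with limiting densities*
$$\text{test-free:}\quad\frac{\pi_g\,(1-\gamma_g\Phi(\kappa_g))}{u_g}\,\phi\Big(\frac{\lambda-\mu+s_g\kappa_g}{u_g}\Big),$$
$$\text{test-based:}\quad\frac{\pi_g\gamma_g}{u_g}\int_{-\kappa_g}^\infty\phi(\xi)\,\phi\Big(\frac{\lambda-\mu-s_g\xi}{u_g}\Big)\,d\xi.$$
*Both are positive. The ratio of the second to the first increases strictly in $\lambda$ and tends to infinity.*

*(iii) Uniform policies: for small $h$, every equilibrium has strictly higher total merit than every capacity-filling profile in which all schools drop the test or all schools require it.*

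For example, take one group, one base feature, unit variances for skill and noise, $\gamma=2/3$ and $C=0.2$. The penalty is about $0.18$. About $64\%$ of seats require the test at merit $\mu+1$, and about $85\%$ at merit $\mu+2$.

Part (i) also shows that wider access within a group lowers the scores of the members who still lack the test. Their pool then contains more students who were examined and rejected.

## 5 Extensions: Strategic students, unordered tests and arbitrary preferences

### 5.1 Strategic students

Let each student choose her access level at a cost, using any private information, at the same time as the schools choose their policies.

**Corollary 2 (Costly tests).** *Suppose that rankings are determined by $x$, as they are under a common ranking. In every Nash equilibrium, Theorem 1 holds for the law of $(q,x,\ell,\theta)$ induced by the students' choices.*

Indeed, the schools' policies form an equilibrium for that law, and the independence assumption holds trivially. The corollary says that the market makes the best use of the tests that are taken. It does not say that the right students take them.

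### 5.2 Unordered tests and arbitrary preferences

Now let a student hold any subset of the $K$ tests, and let a school require any subset $S$. The school then sees $(x,\theta_S)$ for each student who holds all the tests in $S$. Rankings may be correlated with anything.

Assume that $q\in[0,1]$ and that there are finitely many possible files $(S,x,\theta_S)$, say $N$. Let $\mathrm{OPT}(r)$ be the largest total merit of a test-optional rule admitting mass $r$, where students may submit any subset of their tests. Put $W=\binom K{\lfloor K/2\rfloor}$.

**Theorem 3 (Exact price of anarchy).** *Every equilibrium satisfies (i) and (ii).*

*(i) Common ranking: if all students rank $1\succ\dots\succ n$, then for every $I$,*
$$\sum_{j\le I}C_jm_j\ge\frac{\mathrm{OPT}(C_1+\dots+C_I)}{W}-N\varepsilon.$$

*(ii) Arbitrary rankings:*
$$\sum_jC_jm_j\ge\frac{\mathrm{OPT}(C)}{W+1}-N\varepsilon.$$

*(iii) Tightness: for every $K\ge1$ and $\eta>0$, there are a population and a capacity $C$ such that, for every number of equal-sized, commonly ranked schools, some equilibrium has $\mathrm{OPT}(C)/\sum_jC_jm_j>W-\eta$. With independent, uniformly random rankings, the same holds with $W+1-\eta$.*

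Neither condition behind Theorem 1 can therefore be removed. Without close substitutes, a market of arbitrarily small schools can lose half its merit with a single test, because the schools crowd onto the same applicants. With two unordered tests, half can be lost even under a common ranking. There, two pools share the same weak students, so their union is worth admitting although neither pool is worth admitting first.

## 6 Conclusion

With nested tests and close substitutes, schools that only require or drop the test jointly act as one optimal test-optional evaluator. Disagreement among similar schools is how the market achieves this, and in the Gaussian model imposing either uniform policy lowers merit. The loss that remains comes from the missing scores and from the fact that lack of access cannot be verified.

Two questions remain open. The first is the limit outcome when rankings reveal skill or access beyond the base features. The second is the timing in which students revise their decision to take the test after a school deviates, which Corollary 2 does not cover.

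## A Proofs of statements

### A.1 The disclosure score (Proofs from Section 3)

**Proof of Lemma 1.** We use backward induction on $k$. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $f_k$ and $\ell\ge k$. Set $z_{k+1}=-\infty$ when $\ell=k$.

Where $\mathbb P_k(\ell=k)>0$, the map $c\mapsto\mathbb E_k\max\{c,z_{k+1}\}$ is continuous and strictly increasing from $-\infty$ to $\infty$. Let $d_k$ be the point at which it equals $\mathbb E_kq$. This is measurable in $f_k$, and it covers the case $k=K$. Where $\mathbb P_k(\ell=k)=0$, put $d_k=-\infty$. Then $z_k=z_{k+1}$, and (1) follows from level $k+1$ by iterated expectations.

In both cases $d_k\le\mathbb E_kq$, so $z_k^+$ is integrable. By (1), so is $z_k^-$. ∎

A *level-$k$ weight* is a variable $b=\mathbf 1\{\ell\ge k\}\beta(f_k,\succ)$ with $\beta$ bounded and nonnegative. Averaging over the ranking given $x$ and applying (1) gives
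$$\mathbb E[qb]=\mathbb E[z_kb]\le\mathbb E[zb].\tag{2}$$
The product of weights of levels $i$ and $k$ is a weight of level $\max\{i,k\}$. Call $p\in[0,1]$ *monotone* if it is a sum of weights of levels $0,\dots,K$.

The following are monotone:

- the admission probability under a test-optional rule;
- the probability of at least one offer from a given set of schools;
- the probability $1-e_j$.

In each case, let $p^{(k)}$ be the same probability when the student uses only her files of level at most $k$, and let $p^{(-1)}=0$. Then $p^{(k)}-p^{(k-1)}$ is a level-$k$ weight, and $p^{(K)}=p$.

**Lemma A.1 (Pools resist adverse selection).** *For $\lambda\in\mathbb R$, the event $\{z>\lambda\}$ is the disjoint union of the pools*
$$P_k=\{\ell\ge k,\ d_k>\lambda,\ d_i\le\lambda\text{ for all }i<k\},\qquad k=0,\dots,K.$$
*For every monotone $p$, we have $\mathbb E[(q-z)(1-p)\mathbf 1_{P_k}]\ge0$, with equality if $p=0$.*

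*Proof.* The decomposition is by the first $k$ with $d_k>\lambda$. The indicator of $P_k$ is a level-$k$ weight, and $z=z_k$ on $P_k$. So $\mathbb E[(q-z)\mathbf 1_{P_k}]=0$ by (2). The product $p\mathbf 1_{P_k}$ is a sum of weights, so $\mathbb E[(q-z)p\mathbf 1_{P_k}]\le0$, again by (2). Subtracting gives the claim. ∎

**Proof of Proposition 2.** Lemma A.1 with $p=0$ gives $\mathbb E[q-z;\,z>\lambda]=0$ for every $\lambda$. Hence $\mathbb E[q\mid z]=z$.

If $p$ is monotone with mean $r$, then (2) gives $\mathbb E[qp]\le\mathbb E[zp]\le T(r)$. This proves both upper bounds.

For attainment, admit files with $d_k>Z(r)$ and reject files with $d_k<Z(r)$. Admit ties with the constant probability that makes the admitted mass $r$. The resulting $p$ is a function of $z$ that selects its top mass $r$. So $\mathbb E[qp]=\mathbb E[zp]=T(r)$. ∎

### A.2 Finite markets (Proofs from Section 4.1)

**Lemma A.2 (Few strong students are left available).** *In every equilibrium:*

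*(a) $\mathbb E[e_j;\,z>m_j]\le(K+1)C_j$ for every school $j$.*

*(b) $\mathbb P(\underline m\le\lambda<z)\le\delta$ for every $\lambda$.*

*Proof.* (a) Take the pools at $\lambda=m_j$, and suppose that $\mathbb E[e_j\mathbf 1_{P_k}]\ge C_j$ for some $k$. School $j$ can then require level $k$ and fill its seats by admitting the members of $P_k$ with a constant probability. By Lemma A.1 with $p=1-e_j$, its merit would be
$$\frac{\mathbb E[qe_j\mathbf 1_{P_k}]}{\mathbb E[e_j\mathbf 1_{P_k}]}\ge\frac{\mathbb E[ze_j\mathbf 1_{P_k}]}{\mathbb E[e_j\mathbf 1_{P_k}]}>m_j.$$
This contradicts equilibrium. So each of the $K+1$ pools contributes less than $C_j$.

(b) Let $B=\{j:m_j\le\lambda\}$. Let $B'\subseteq B$ contain the schools that are the favorite within $B$ of a positive mass of students. The set $B'$ is differentiated, so its capacity is at most $h$.

A student with $\underline m\le\lambda$ weakly prefers some school in $B$ to her outcome. She therefore has no offer better than her favorite in $B$, and this favorite almost surely lies in $B'$. Since $m_j\le\lambda$ on $B'$, part (a) gives
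$$\mathbb P(\underline m\le\lambda<z)\le\sum_{j\in B'}\mathbb E[e_j;\,z>m_j]\le(K+1)h.\qquad∎$$

**Proof of Theorem 1.**

*Proof of Part (i).* Let $r<C$ and $\lambda=M(r)$. The schools with merit above $\lambda$ have capacity at most $r$. In particular, some school has merit at most $\lambda$. A student with $\underline m>\lambda$ must therefore be enrolled, at a school with merit above $\lambda$. Thus $\mathbb P(\underline m>\lambda)\le r$.

By Lemma A.2(b), $\mathbb P(z>\lambda)\le r+\delta$. This gives $M(r)\ge Z(r+\delta)$. Next, for $r\le C$,
$$\int_0^rZ(t+\delta)\,dt=T(r+\delta)-T(\delta)\ge T(r)+\delta Z(C+\delta)-T(\delta)=T(r)-\Delta.\tag{3}$$
Total merit equals $\int_0^CM$, so (3) gives the lower bound. The upper bound is Proposition 2.

*Proof of Part (ii).* Taking $r$ close to $C$ in Part (i) shows that $\min_jm_j\ge Z(C+\delta)$. By Lemma A.2(b),
$$\begin{aligned}\mathbb E[(z-\underline m)^+]&=\int\mathbb P(\underline m\le\lambda<z)\,d\lambda\le\int_{Z(C+\delta)}^\infty\min\{\delta,\mathbb P(z>\lambda)\}\,d\lambda\\&=\int_0^\delta\big(Z(t)-Z(C+\delta)\big)\,dt=\Delta.\end{aligned}$$
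The probability of enrolling is monotone, so (2) gives
$$\mathbb E[m_J;\text{enrolled}]=\mathbb E[q;\text{enrolled}]\le\mathbb E[z;\text{enrolled}].$$
Together with $m_J\ge\underline m$, this yields
$$\mathbb E[(m_J-z)^+;\text{enrolled}]\le\mathbb E[(z-m_J)^+;\text{enrolled}]\le\Delta.\tag{4}$$
Adding the two terms proves the second claim.

*Proof of Part (iii).* Put $r_j=\sum_{i<j}C_i=\mathbb E[1-e_j]$. Lemma A.2(a) gives $\mathbb P(z>m_j)\le r_j+\delta$. So $m_j\ge Z(t+\delta)$ for all $t\in[r_j,r_j+C_j]$. Integrate, sum over $j\le I$, and apply (3). The upper bound is Proposition 2, because the students with an offer from the first $I$ schools are exactly those who attend them.

*Proof of Part (iv).* The limit follows from the integrability of $z$. If $q\in[0,1]$, then $z=\mathbb E[q\mid z]\in[0,1]$, so $\Delta\le\delta$.

Let $q$ be Gaussian. Since $T(r)$ is the total skill of some mass $r$ of students, $T(r)\le\mu r+\sigma\phi(\Phi^{-1}(r))$. The standard bound $\phi(\Phi^{-1}(\delta))\le\delta\sqrt{2\ln(1/\delta)}$ controls $T(\delta)$. Also, since $\mathbb Ez=\mu$,
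$$Z(C+\delta)\ge Z(1/2)\ge2\big(\mu-T(1/2)\big)\ge\mu-2\sigma\phi(0)\ge\mu-\sigma.$$
Substituting both bounds into the definition of $\Delta$ completes the proof. ∎

### A.3 The limit outcome (Proofs from Section 4.2)

**Proof of Theorem 2.** We use one elementary fact. Let $\psi\ge0$ have the same law in every market, and let $E$ be a market-dependent event with $\mathbb E[\psi;E]\to0$. Then $\mathbb P(E,\psi>0)\to0$. Indeed, for each $\eta>0$ this probability is at most $\mathbb P(0<\psi<\eta)+\mathbb E[\psi;E]/\eta$.

*Proof of Part (i).* For any $p\in[0,1]$ with mean $C$,
$$T(C)-\mathbb E[zp]=\mathbb E\big[(z-z^*)^+(1-p)+(z^*-z)^+p\big].\tag{5}$$
Let $p$ be the probability of enrolling. By (2) and Theorem 1(i), the left side is at most $\Delta$, which tends to zero. Apply the fact with $\psi=|z-z^*|$.

*Proof of Part (ii).* Let $F$ be the distribution function of $z$. Put $v=1-F(z)$ and $v_j=1-F(m_j)$. The variable $v$ is uniform on $[0,1]$ and independent of the ranking.

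Fix $\eta>0$ and $c\in(1,2)$. Call an enrolled student *typical* if $v_J\ge v-\eta$ and $v_i\le v+\eta$ for all $i\succeq J$. Since $F$ is uniformly continuous, Theorem 1(ii) shows that all but $o(1)$ of the enrolled students are typical. For $t=0,1,\dots$, let
$$B_t=\{j:\tau_j>cv_j+4t\eta\},$$
and let $C(B_t)$ be the capacity of this set.

Suppose that a typical student with data $(v,\succ)$ attends $j\in B_{t+1}$. Put $v'=c(v-\eta)+4(t+1)\eta$, so that $0<v'<\tau_j$. In the stable matching, a student with data $(v',\succ)$ finds $j$ open and chooses some $i\succeq j$. Then
$$\tau_i>v'\ge c(v_i-2\eta)+4(t+1)\eta\ge cv_i+4t\eta,$$
so $i\in B_t$.

The map $(v,\succ)\mapsto(v',\succ)$ multiplies mass by $c$. Hence $C(B_t)\ge c\,(C(B_{t+1})-o(1))$, and by iteration $\limsup C(B_t)\le c^{-t}$. It follows that
$$\limsup\sum_jC_j(\tau_j-v_j)^+\le c^{-t}+(c-1)+4t\eta.$$
Letting $\eta\to0$, then $t\to\infty$, then $c\to1$ shows that this sum tends to zero.

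By Part (i) and Theorem 1(ii), $\sum_jC_jv_j\to\mathbb E[v;\,v<C]=C^2/2$. Also $\sum_jC_j\tau_j\ge C^2/2$, because each student chooses before her school fills. So $\sum_jC_j(v_j-\tau_j)^+\to0$ as well.

*Proof of Part (iii).* We treat the two kinds of error separately.

*Step 1: Few students with $y\le d$ attend test-based schools.* Let $E_1$ be the event of attending a school whose realized policy is test-based. Its probability for a given student is a level-1 weight. Every policy that school $j$ uses has merit $m_j$. So (2) gives $\mathbb E[m_J;E_1]=\mathbb E[q;E_1]=\mathbb E[y;E_1]$. By (4),
$$\mathbb E[(d-y)^+;E_1]=\mathbb E[z-m_J;E_1]\le\Delta.$$
Since $y=d$ has probability zero, $\mathbb P(E_1,\,y\le d)\to0$.

*Step 2: Few students with $y>d$ attend test-free schools.* Let $E_0$ be the event of attending a test-free school. Give each student a twin with the same $x$, ranking, realized school policies and lottery numbers. Draw the twin's $(q,\ell,\theta)$ independently given $x$. By our independence assumption, the twin has the same law as the student. We mark the twin's variables with primes.

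On $E_0$, the twin also has an offer from $J$. Thus she enrolls at some $J'\succeq J$, and $m_{J'}\ge\underline m$. Therefore, on $E_0$,
$$(z-z')^+\le(z-\underline m)^++(m_{J'}-z')^+.$$
Put $\psi=\mathbb E[(z-z')^+\mid x,z]$. Theorem 1(ii) and (4) give $\mathbb E[\psi;E_0]\le2\Delta$.

For almost every student with $\ell=1$ and $y>d$, the twin has positive conditional probability of having $\ell'=1$ and $y'<y$, because $y$ is conditionally atomless. In that case $z'<z$. So $\psi>0$ for these students, and $\mathbb P(E_0,\,\ell=1,\,y>d)\to0$. ∎

**Proof of Corollary 1.** Within a group, write $y=\tilde q+s\xi$, where $\xi$ is standard normal and independent of $x$ and of access. Write $d=\tilde q-s\kappa$. Equation (1) at level $0$ becomes
$$\kappa=\gamma\,\mathbb E(\xi+\kappa)^+=\gamma\big(\phi(\kappa)+\kappa\Phi(\kappa)\big).$$
The ratio $\kappa/\mathbb E(\xi+\kappa)^+$ increases strictly from $0$ to $1$ on $(0,\infty)$. This proves (i), and shows that $z$ is atomless.

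By Theorems 1(ii) and 2, the limiting densities in (ii) are those of $z$ on the event $\{\ell=1,\ \xi>-\kappa\}$ and on its complement. Since $\tilde q\sim\mathcal N(\mu,u^2)$, these are the displayed expressions. Their ratio is a positive constant times
$$\int_{-\kappa}^\infty\phi(\xi)\exp\Big(\frac{s(\xi+\kappa)(\lambda-\mu)}{u^2}+\frac{s^2(\kappa^2-\xi^2)}{2u^2}\Big)\,d\xi.$$
This increases strictly to infinity in $\lambda$.

For (iii), use (2) and (5). If all schools require the test, total merit falls short of $T(C)$ by at least $\mathbb E[(z-z^*)^+;\,\ell=0]>0$. If all schools drop it, $p$ depends only on $x$ and the ranking, so the shortfall is at least
$$\mathbb E\min\big\{\mathbb E[(z-z^*)^+\mid x],\ \mathbb E[(z^*-z)^+\mid x]\big\}>0.$$
Neither bound depends on the market, whereas $\Delta\to0$. ∎

### A.4 Unordered tests and arbitrary preferences (Proofs from Section 5.2)

**Proof of Theorem 3.** A *cell* is the set of students who can present a given file. A *combination* is a nonnegative linear combination of cell indicators. Each $p_j$ is a combination. Two cells intersect in a cell or not at all, so products of combinations are combinations. We first make two observations.

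*Step 1: The optimum is covered by $W$ combinations.* The subsets of $\{1,\dots,K\}$ can be partitioned into $W$ chains (de Bruijn et al., 1951). Let $p^*$ be the admission probability under an optimal test-optional rule of mass $r$. Let $w_c$ be a student's best admission probability under this rule when she may submit only sets from chain $c$, with $w_c=0$ if she holds none of them. Telescoping along the chain shows that $w_c$ is a combination. Moreover,
$$0\le w_c\le p^*\le\sum_{c'=1}^Ww_{c'}.\tag{6}$$

*Step 2: Only depleted cells can beat a school's merit.* Call a cell $D$ *depleted at $j$* if $\mathbb E[e_j\mathbf 1_D]<\varepsilon$, and let $X_j$ be the union of these cells. School $j$ could fill its seats from any other cell, so such a cell has $\mathbb E[(q-m_j)e_j\mathbf 1_D]\le0$. Since $q-m_j\le1$, every combination $w$ satisfies
$$\mathbb E[(q-m_j)we_j]\le\mathbb E[we_j\mathbf 1_{X_j}].\tag{7}$$

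*Proof of Part (i).* Let $r=\sum_{j\le I}C_j$ and $G=\sum_{j\le I}C_jm_j$. Let $i\le I$ have the lowest merit among these schools, and put $\lambda=m_i\ge0$. Under the common ranking, $1=\sum_{j<i}p_je_j+e_i$.

Apply (7) to $w_cp_j$ at each $j<i$, and to $w_c$ at $i$. Using $w_c\le1$ and $m_j\ge\lambda$, we get
$$\mathbb E[(q-\lambda)w_c]\le\sum_{j<i}(m_j-\lambda)C_j+\Big(\sum_{j<i}\mathbb E[p_je_j\mathbf 1_{X_j}]+\mathbb E[e_i\mathbf 1_{X_i}]\Big).$$
A cell $D$ that is first depleted at $t\le i$ contributes to the bracket at most
$$\mathbb E\Big[\Big(\sum_{t\le j<i}p_je_j+e_i\Big)\mathbf 1_D\Big]=\mathbb E[e_t\mathbf 1_D]<\varepsilon.$$
So the bracket is at most $N\varepsilon$. The first sum is at most $G-\lambda r$, and $\mathbb Ew_c\le r$. Hence $\mathbb E[qw_c]\le G+N\varepsilon$. Summing over chains and using (6) gives $\mathrm{OPT}(r)\le W(G+N\varepsilon)$.

*Proof of Part (ii).* Take $r=C$. Let $G$ be total merit, and let $i$ be a school of lowest merit, so that $m_iC\le G$. A student with an offer better than $i$ enrolls somewhere, so $\mathbb E[q(1-e_i)]\le G$. By (7), $\mathbb E[qw_ce_i]\le m_iC+N\varepsilon$. Therefore
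$$\mathrm{OPT}(C)\le\mathbb E[q(1-e_i)]+\sum_c\mathbb E[qw_ce_i]\le(W+1)G+WN\varepsilon.$$

*Proof of Part (iii).* Let every test have a single possible score. Put $k=\lceil K/2\rceil$, and fix small $\lambda,b>0$. Both examples have $C=b(1+W\lambda)$ and contain the following students, all with $x=1$:

- for each of the $W$ sets of $k$ tests, mass $\lambda b$ with exactly these tests and skill $1$;
- mass $b$ with all tests and skill $0$;
- for each set of $k-1$ tests, mass $Wb$ with exactly these tests and skill $0$.

Every cell with $x=1$ has mean skill below $\lambda$. Indeed, the mean is $0$ if $|S|>k$, is $\lambda/(1+\lambda)$ if $|S|=k$, and is at most $W\lambda/(W\lambda+1+W)$ if $|S|<k$. In contrast, the students with $x=1$ who can show *some* $k$ tests have mass $C$ and total skill $W\lambda b$.

*Common ranking.* Give all remaining students $x=0$, all tests and skill $\lambda$. Their mass exceeds $C$ when $b$ is small. It is an equilibrium for every school to admit only these students, and total merit is then $\lambda C$. The ratio is at least $W/(1+W\lambda)$, which tends to $W$ as $\lambda\to0$.

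*Uniformly random rankings.* Instead, add:

- mass $\lambda C$ with $x=2$, no tests and skill $1$;
- mass $1/2$ with $x=0$, all tests and skill $0$;
- the remaining mass with $x=1$, no tests and skill $0$.

For small $b$, the students with $x=1$ have mass at least $1/4$ and mean skill at most $4W\lambda b$.

Let every school require nothing and admit everyone with $x=2$. Let it fill its remaining seats from $x=1$, with the same admission probability at all schools. By symmetry, each school has merit at least $\lambda$.

This is an equilibrium. Each $e_j$ depends only on $x$ and the ranking, so the students who would accept an offer have the same mean skill as their cell. The stated rule is thus optimal among rules that require nothing. Any other requirement reaches only cells with mean below $\lambda$.

Total merit is at most $\lambda C(1+4Wb)$. A test-optional rule can admit everyone with $x=2$, and admit with probability $1-\lambda$ those with $x=1$ who show $k$ tests. This rule has mass $C$ and merit $\lambda C+(1-\lambda)W\lambda b$. The ratio is therefore at least
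$$\frac{1+(1-\lambda)W/(1+W\lambda)}{1+4Wb},$$
which tends to $W+1$ as $\lambda,b\to0$. ∎

### A.5 Existence (Proofs from Section 2)

**Proof of Proposition 1.**

*Proof of Part (i).* The variable $e_j$ depends only on higher-ranked schools, so it suffices to choose best responses in order. For each $k$, the feasible rules form a weak\* compact set on which merit is continuous. This set is nonempty for $k=0$, because $\mathbb Ee_j>C_j$. So a best response exists.

*Proof of Part (ii).* Choose $\Lambda>\mathbb E|q|/\min\{C_1,\dots,C_n,\ \mathbb P(\ell=K)-C\}$.

*Step 1: Local games.* Fix mixing probabilities $\rho$ and multipliers $\lambda_{jk}\in[-\Lambda,\Lambda]$. Suppose first that the tests take finitely many values. For each $x$, consider the finite game with one player for each school $j$, level $k$ and level-$k$ file $f$ with base features $x$. Rejecting pays $0$, and admitting pays
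$$\mathbb E\big[(q-\lambda_{jk})\,e_j\,\mathbf 1\{\ell\ge k,\ f_k=f\}\mid x\big].$$
This is multilinear in the other players' admission probabilities, so the game has a Nash equilibrium.

In the Gaussian model, fix $a_{j1}=\mathbf 1\{\ell=1,\ y>\lambda_{j1}\}$, which is optimal whatever $e_j$ is, and keep only the level-$0$ players. Payoffs are continuous in $\lambda$ because $y$ is conditionally atomless.

*Step 2: Aggregation.* For each $x$, consider the set of vectors $(\mathbb E[a_{jk}e_j\mid x],\ \mathbb E[qa_{jk}e_j\mid x])_{j,k}$ generated by local equilibria. This correspondence is nonempty, measurable in $x$ and integrably bounded, and it has a closed graph in $(\rho,\lambda)$. Since $x$ is atomless, its integral $\Gamma(\rho,\lambda)$ is nonempty, convex and compact, and has a closed graph (Aumann, 1965, 1976).

Kakutani's theorem therefore gives $(\rho,\lambda,D,V)$ such that:

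- $(D,V)\in\Gamma(\rho,\lambda)$;
- each $\rho_j$ maximizes $\sum_k\rho_{jk}V_{jk}$;
- each $\lambda_{jk}$ maximizes $\lambda_{jk}(D_{jk}-C_j)$ over $[-\Lambda,\Lambda]$.

Take a measurable selection of local equilibria that generates $(D,V)$. Then each $a_{jk}$ maximizes $\mathbb E[(q-\lambda_{jk})ae_j]$ over level-$k$ rules $a$.

*Step 3: Capacities are met.* If $D_{jk}>C_j$, then $\lambda_{jk}=\Lambda$. Comparison with rejecting everyone gives $D_{jk}\le\mathbb E|q|/\Lambda<C_j$, a contradiction. So no school is over capacity, and
$$\mathbb E[e_j;\,\ell\ge k]\ge\mathbb P(\ell=K)-C+C_j.$$
If $D_{jk}<C_j$, then $\lambda_{jk}=-\Lambda$. Comparison with admitting every eligible student gives $\mathbb E[e_j;\,\ell\ge k]-D_{jk}\le\mathbb E|q|/\Lambda$. This forces $D_{jk}>C_j$, again a contradiction.

Thus $D_{jk}=C_j$ for all $j$ and $k$. Each $a_{jk}$ is then a best feasible rule of level $k$, and $\rho_j$ is supported on the best levels. The profile is an equilibrium. ∎
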